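# How Much Regret a Linear Rule Needs to Beat Fictitious Play in Opinion Formation Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Friedkin-Johnsen opinion formation game with random payoffs, in which each of $n$ agents hears one random neighbor per round. Fotakis, Kandiros, Kontonis and Skoulakis showed that fictitious play has logarithmic regret and error $\widetilde O(\sqrt{\log n}\,t^{-\rho})$ when the smallest self-confidence is $\rho<1/2$. We ask how far this exponent can be raised, uniformly over undirected graphs, by *linear* rules with arbitrary time-varying coefficients that do not depend on the graph.

No such rule with the same asymptotic regret as fictitious play has an exponent above $\rho$. We find the exact factor by which the regret must grow for the exponent to approach $1/2$. It is $(8/27+o(1))/\rho$ as $\rho\to0$ if the error bound is polylogarithmic in $n$, and $1/(2\sqrt{\rho(1-\rho)})$ if the bound may be polynomial in $n$. In the second case we determine the whole trade-off curve. The matching rules are variants of fictitious play that store two statistics of the observations. They use the value of $\rho$ and may express opinions outside the range of the internal opinions.

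## 1 Introduction

### 1.1 Opinion Formation Games with Random Payoffs

We consider the game of [FKKS18], which builds on [FJ90, BKO11]. An instance is an undirected graph on $n$ agents without isolated vertices, with internal opinions $s_i\in[-1,1]$ and self-confidences $\alpha_i\in[\rho,1]$. (We have rescaled the usual range $[0,1]$.)

In round $t\ge1$, agent $i$ expresses an opinion $x_i(t)$. She then hears the opinion $b_i(t)=x_j(t)$ of a fresh uniformly random neighbor $j$ and pays
$$\alpha_i(x_i(t)-s_i)^2+(1-\alpha_i)(x_i(t)-b_i(t))^2 .$$
If $P$ is the random walk matrix of the graph, the unique equilibrium satisfies $x_i^*=\alpha_is_i+(1-\alpha_i)(Px^*)_i$.

In *fictitious play*, each agent best responds to the average of what she has heard. Fotakis et al. [FKKS18] show that it has regret $O(\log T)$ and that
$$\mathbf E\|x(t)-x^*\|_\infty\le C\sqrt{\log n}\,(\log t)^2\,t^{-\min(1/2,\rho)} .\tag{1}$$
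For small $\rho$, this requires about $\epsilon^{-1/\rho}$ rounds to reach error $\epsilon$. Their lower bounds come from estimating a Bernoulli parameter and do not explain the dependence on $\rho$. We fix $0<\rho<1/2$ throughout.

### 1.2 Linear Update Rules

**Definition 1.** *A linear rule sets $x_i(t)=\alpha_is_i+(1-\alpha_i)y_i(t)$, where the forecast is*
$$y_i(t)=\sum_{\tau<t}K_{t\tau}\,b_i(\tau)+c_ts_i+e_t .$$
*The real coefficients may depend on $\alpha_i$ and $\rho$, but not on the graph or the opinions. The rule has regret factor $\kappa$ if, for each $\alpha_i\in[\rho,1)$, its worst-case regret over $s_i,b_i(1),\dots,b_i(T)\in[-1,1]$ is at most $(1-\alpha_i)^2(\kappa+o(1))\ln T$.*

The class contains every fixed weighting of fictitious play. It also contains unprojected gradient descent with any preset step sizes, momentum or optimism. Expressed opinions may be arbitrary reals, which only strengthens our lower bounds.

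Fictitious play has regret factor $1$ (Section 2.2), the smallest possible [TW00]. Thus $\kappa$ measures regret in multiples of that of fictitious play.

**Definition 2.** *For $\kappa\ge1$, let $\beta_{\log}(\kappa)$ be the supremum of the $\beta$ for which some linear rule with regret factor $\kappa$ satisfies*
$$\mathbf E\|x(t)-x^*\|_\infty\le H(n)\,t^{-\beta}\tag{2}$$
*for all instances and all $t$, with $H$ polylogarithmic. Define $\beta_{\rm poly}(\kappa)$ in the same way with $H$ polynomial.*

**Question.** *Is the exponent $\rho$ in (1) forced by low regret? How much regret does a better exponent cost?*

### 1.3 Our Results and Techniques

Let $\varphi=\arccos\frac1{2(1-\rho)}$ and $\gamma=\frac{\pi}{\pi-\varphi}$, and put
$$\kappa_{\log}=\frac{\tan(\gamma\varphi)}{\gamma\tan\varphi},\qquad \kappa_{\rm poly}=\frac1{2\sqrt{\rho(1-\rho)}} .$$
As $\rho\to0$, we have $\kappa_{\log}\sim 8/(27\rho)$.

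**Theorem 1.** *Let $\star\in\{\log,{\rm poly}\}$. Then $\beta_\star(1)=\rho$, and $\beta_\star(\kappa)=1/2$ if and only if $\kappa\ge\kappa_\star$. For $1\le\kappa\le\kappa_\star$,*
$$\rho+\Big(\frac12-\rho\Big)\frac{\kappa-1}{\kappa_\star-1}\ \le\ \beta_\star(\kappa)\ \le\ \frac{\kappa}{2\kappa_\star}.$$

So fictitious play has the best exponent among linear rules with its regret. If we keep a polylogarithmic dependence on $n$, as in (1), any constant multiple of that regret still gives an exponent $O(\rho)$. If we accept a polynomial dependence, every fixed $\kappa>1$ gives an exponent $\Theta(\sqrt\rho)$. In that case we find the exact curve.

**Theorem 2.** *Let $a=1/2-\rho$. For $0\le u\le a$ let*
$$\ell(u)=\int_0^u\sqrt{\frac{u^2-x^2}{a^2-x^2}}\,dx,\qquad \Delta(u)=\int_a^{1/2}\sqrt{\frac{x^2-u^2}{x^2-a^2}}\,dx,\qquad \kappa(u)=\frac1{2(\ell(u)+\Delta(u))}.$$
*Then $\kappa(u)$ takes every value in $[1,\kappa_{\rm poly}]$, and $\beta_{\rm poly}(\kappa(u))=\kappa(u)\Delta(u)$.*

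The impossibility results hold on trees, and for $\beta_{\rm poly}$ already on paths. They do not cover nonlinear rules or the limiting rate on one fixed graph. For $1<\kappa<\kappa_{\log}$ we determine $\beta_{\log}$ only within the bounds of Theorem 1.

The main step of the lower bound is that a polynomially convergent rule with regret factor $\kappa$ satisfies, over the first $T$ rounds,
$$\|(I-\lambda K)^{-1}\|\le T^{\kappa(\operatorname{Re}\lambda-1/2)_++o(1)}\qquad(\lambda\in\mathbb C).$$
We prove this with an adversary who feeds the agent's forecasts back to her, mixed with noise. The estimate limits the growth of the rule's error polynomial. Fast convergence makes that polynomial small on a segment or a disc, and the maximum principle gives the trade-off.

The positive results use Algorithm 1. It keeps two pairs of a count and a sum, and runs fictitious play on one of them. From time to time it redistributes the two pairs by rotating its coordinates. Its parameters are a number $\eta>0$, unit vectors $v_0,\dots,v_m\in\mathbb R^2$, and a large constant $t_0$.

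---

**Algorithm 1** Two-Register Fictitious Play

The agent keeps $\zeta,\xi\in\mathbb R^2$, initially zero. A *round in direction $v$* is the following.

1. Choose the sign of $v$ so that $\langle v,\zeta\rangle\ge0$. Let $N=\langle v,\zeta\rangle^2$ and $S=\sqrt N\langle v,\xi\rangle$.
2. Forecast $y=S/(N+1)$ and hear $b$.
3. Change the $v$-component of $\zeta$ to $\sqrt{N+1}$ and that of $\xi$ to $(S+b)/\sqrt{N+1}$.

She plays $t_0$ rounds in direction $v_0$, and then repeats the following *phase*.

1. For $j=1,\dots,m$ (*stage $j$*), play $\lceil(e^\eta-1)\langle v_j,\zeta\rangle^2\rceil$ rounds in direction $v_j$. This number is computed at the start of the stage.
2. Replace $(\zeta,\xi)$ by $\big(\|\zeta\|v_0,\ \langle\zeta,\xi\rangle v_0/\|\zeta\|\big)$.

---

### 1.4 Related Work

The closest work is [FKKS18] and its journal version [FKKS23]. The latter rules out the rate $t^{-1-c}$ on weighted graphs for all rules that depend only on the agent's own parameters and the observed opinions. That class is larger than ours, but the bound does not depend on $\rho$.

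It is classical that step size $c/t$ leads to the exponent $\min(1/2,c\rho)$ [Chu54], and the slow case $c=1$ is familiar from Q-learning [Sze97]. Reaching exponent $1/2$ in this way costs regret of order $\rho^{-1}\log T$. Theorem 1 shows that this order is necessary for linear rules with polylogarithmic $H$, and lowers it to $\rho^{-1/2}\log T$ for polynomial $H$.

Lower bounds for stationary linear methods in games appear in [IAGM20, GPD20], and for optimistic regularized learning in [CFG+24]. We assume neither stationarity nor bounded memory, and our bounds are functions of the regret itself.

Several tools are borrowed. Error polynomials, their potential theory, and the contrast between segments and discs come from the study of matrix iterations [DTT98]. Lemma 5 is Carleman's inequality, and Lemma 6 is in the spirit of resolvent bounds for Volterra operators [GK69]. The forecast $S/(N+1)$ is the forward algorithm of [AW01]. The factorization in Section 6 is the lattice factorization of lossless filters [Vai93].

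## 2 Preliminaries

### 2.1 Notation

We write $r=1-\rho$ and $a=1/2-\rho$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Constants may depend on $\rho$ and the rule, but never on the instance.

### 2.2 Regret of a Forecast

An agent's cost is $(1-\alpha)^2(y-b)^2$ plus a term that she does not control. Hence her regret is $(1-\alpha)^2$ times
$$\operatorname{Reg}(T)=\sum_{t\le T}(y_t-b_t)^2-\sum_{t\le T}(m_T-b_t)^2,\qquad m_T=\frac1T\sum_{t\le T}b_t .$$
The second sum grows by $(1-1/t)(b_t-m_{t-1})^2$ in round $t$. For fictitious play, $y_t=m_{t-1}$, so $\operatorname{Reg}(T)=\sum_t(b_t-m_{t-1})^2/t$. Moreover,
$$\frac{(b_t-m_{t-1})^2}{t}\le\frac1t-2m_{t-1}(m_t-m_{t-1})\le\frac1t-(m_t^2-m_{t-1}^2)+\frac4{t^2}.$$
Thus fictitious play has regret factor $1$.

### 2.3 Probabilistic Inequalities

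Let $\sigma$ be a vector of independent random signs. Khintchine's inequality states that $\mathbf E|\langle z,\sigma\rangle|\ge\|z\|/\sqrt2$ for real $z$. Hoeffding's inequality gives
$$\mathbf E\max_{j\le T}|\langle z_j,\sigma\rangle|^2\le O(\ln T)\max_j\|z_j\|^2 .\tag{3}$$
For martingale differences $Z_\tau\in\mathbb R^n$ with $n\ge2$, the smoothness of $\ell_p$ at $p=2+\ln n$ gives [Pin94]
$$\mathbf E\Big\|\sum_\tau Z_\tau\Big\|_\infty^2\le O(\ln n)\sum_\tau\mathbf E\|Z_\tau\|_\infty^2 .\tag{4}$$

### 2.4 Potentials

We use the variable $w=\lambda-1/2$ and the half-plane $\mathbb H=\{\operatorname{Re}w>0\}$. Its Green function is
$$g(w,w')=\ln\frac{|w+\overline{w'}|}{|w-w'|}.$$
We set $g=0$ when either point is on the imaginary axis. Then $g$ is nonnegative and lower semicontinuous on $\overline{\mathbb H}\times\overline{\mathbb H}$. Let
$$\mathcal S_{\log}=\{w:|w+1/2|\le r\},\qquad \mathcal S_{\rm poly}=\mathcal S_{\log}\cap\mathbb R,\qquad \mathcal S^+_\star=\mathcal S_\star\cap\overline{\mathbb H}.$$

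**Definition 3.** *Let $Z$ be either $\mathcal S_\star^+$ or a segment $[u,a]$ with $0\le u<a$. Let $\mu$ be a nonzero finite positive measure on $Z\cap\mathbb H$, invariant under conjugation. The function*
$$\psi(w)=\operatorname{Re}w-\int g(w,w')\,d\mu(w')$$
*is a potential for $\mathcal S_\star$, with level $\ell\ge0$ and gap $\Delta>0$, if it is continuous on $\overline{\mathbb H}$ and*
$$\psi=\ell\text{ on }Z,\qquad \psi\le\ell\text{ on }\mathcal S_\star^+,\qquad \psi(1/2)=\ell+\Delta .$$

We write $\kappa_\psi=1/(2\psi(1/2))$. Since $\mu\ne0$, we have $\kappa_\psi>1$. The next lemma is proved in Appendix A.

**Lemma 1.** *For $0\le u<a$, the set $\mathcal S_{\rm poly}$ has a potential with level $\ell(u)$ and gap $\Delta(u)$. The set $\mathcal S_{\log}$ has a potential with level $0$ and gap $1/(2\kappa_{\log})$.*

Note that $\ell(0)=0$ and $\Delta(0)=\sqrt{1/4-a^2}=1/(2\kappa_{\rm poly})$.

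## 3 Convergence Rate of Two-Register Fictitious Play

Given the parameters of Algorithm 1, define
$$V_j(z)=I+(z-1)v_jv_j^{\mathsf T},\qquad \Phi_j(z)=V_j(z)\cdots V_1(z)v_0,\qquad \Phi=\Phi_m,\qquad M=\|\Phi(e^{\eta/2})\|^2 .$$
We call $(\eta,v_0,\dots,v_m)$ a *schedule* if $m\ge1$ and $\langle v_j,\Phi_{j-1}(e^{\eta/2})\rangle\ne0$ for $1\le j\le m$. In that case $M>1$.

The vector $\zeta$ is deterministic, so Algorithm 1 is a linear rule with $c_t=e_t=0$. Let $N_t$ be the count $N$ used in round $t$.

**Lemma 2.** *After round $t$, we have $\|\zeta\|^2=t$ and $\langle\zeta,\xi\rangle=\sum_{\tau\le t}b_\tau$. For any schedule and large enough $t_0$, we have $N_t+1=\Theta(t)$. A phase that starts after round $t$ ends at round $Mt+O(1)$, and each of its stages multiplies its count by $e^\eta+O(1/t)$.*

*Proof.* A round adds $1$ to $\|\zeta\|^2$ and $b$ to $\langle\zeta,\xi\rangle$. The replacement at the end of a phase changes neither.

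A stage changes its count from $N$ to $e^\eta N+O(1)$. The phase starts with $\zeta=\sqrt t\,v_0$. By induction on $j$, stage $j$ starts with count $\Theta(t)$ and ends with $\zeta/\sqrt t=\Phi_j(e^{\eta/2})+O(1/t)$. The remaining claims follow. ∎

**Theorem 3.** *Let $0<\beta<1/2$, and suppose that a schedule satisfies $\|\Phi(e^{\eta w})\|<M^{1/2-\beta}$ on $\mathcal S_\star$. Then Algorithm 1 satisfies (2), with $H$ polylogarithmic if $\star=\log$ and polynomial if $\star={\rm poly}$.*

*Proof.* We first study a scalar feedback loop and then substitute the network for the scalar.

*The scalar loop.* Let $\Gamma(\lambda)=(I-\lambda K)^{-1}K$. Its entry $\Gamma_{t\tau}(\lambda)$ is a polynomial in $\lambda$. It equals the forecast in round $t$ when the agent hears $0$ before round $\tau$, hears $1$ in round $\tau$, and afterwards hears $\lambda$ times her own forecast.

Let $w=\lambda-1/2$ range over a compact neighborhood of $\mathcal S_\star$ on which the hypothesis still holds. After round $\tau$ we have $\|\xi\|=O(\tau^{-1/2})$. Each later round multiplies the active component of $\xi$ by
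$$\sqrt{\frac N{N+1}}\Big(1+\frac\lambda{N+1}\Big)=\Big(\frac{N+1}N\Big)^{w}\big(1+O(N^{-2})\big).$$
By Lemma 2, stage $j$ of a phase starting at time $t'$ therefore acts on $\xi$ as $V_j(e^{\eta w})+O(1/t')$.

A phase starts with $\xi$ parallel to $v_0$, and its final replacement does not increase $\|\xi\|$. So every sufficiently late phase multiplies $\|\xi\|$ by at most $M^{1/2-\beta}$. Early rounds and incomplete phases contribute a constant factor. There are $\log_M(t/\tau)+O(1)$ phases between $\tau$ and $t$, and the forecast is $O(\|\xi\|/\sqrt t)$. Hence
$$|\Gamma_{t\tau}(\lambda)|=O(\tau^{\beta-1}t^{-\beta}).\tag{5}$$

*The network.* Let $W=\operatorname{diag}(1-\alpha_i)$ and $\Lambda=PW$. We claim that
$$\|\Gamma_{t\tau}(\Lambda)\|_\infty=O(J\tau^{\beta-1}t^{-\beta}),\tag{6}$$
where $J=1$ if $\star=\log$ and $J=n$ if $\star={\rm poly}$.

In the first case, (5) holds on a disc $|\lambda|\le r'$ with $r'>r\ge\|\Lambda\|_\infty$. Cauchy's estimates for the coefficients then give (6).

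In the second case, write $\Gamma_{t\tau}(\lambda)=\Gamma_{t\tau}(0)+\lambda p(\lambda)$. By Cauchy's estimate for the derivative, $p$ also obeys (5) on $[-r,r]$. We have
$$\Gamma_{t\tau}(\Lambda)=\Gamma_{t\tau}(0)I+PW^{1/2}\,p(W^{1/2}PW^{1/2})\,W^{1/2}.$$
The matrix $W^{1/2}PW^{1/2}$ is self-adjoint, with norm at most $r$, for the degree-weighted inner product. The norm of that inner product lies between $\|\cdot\|_\infty$ and $n\|\cdot\|_\infty$. This gives (6).

*The error.* Let $y^*=Px^*$ and $\varepsilon(t)=y(t)-y^*$, so that $x(t)-x^*=W\varepsilon(t)$. Then
$$b(t)=y^*+\Lambda\varepsilon(t)+\nu(t),$$
where $\nu(t)=b(t)-Px(t)$ is a martingale difference with $\|\nu(t)\|_\infty\le2+2\|\varepsilon(t)\|_\infty$.

The input $b\equiv1$ gives $\xi=\zeta$, so row $t$ of $K$ sums to $1-\delta_t$, where $\delta_t=1/(N_t+1)$. Solving the linear recursion gives
$$\varepsilon(t)=-\delta_ty^*+\sum_{\tau<t}\Gamma_{t\tau}(\Lambda)\big(\nu(\tau)-\delta_\tau\Lambda y^*\big).$$
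Put $\mathcal E_t=t^{2\beta}\,\mathbf E\|\varepsilon(t)\|_\infty^2$. From (4), (6) and $\sum_\tau\tau^{2\beta-2}<\infty$ we obtain
$$\mathcal E_t\le A\Big(1+\sum_{\tau<t}\tau^{-2}\mathcal E_\tau\Big)\tag{7}$$
for an integer $A=O(J^2\ln n)$.

We also need a crude bound. Every opinion heard in round $t$ has absolute value at most $1+\max_i\|\xi_i\|/\sqrt{N_t+1}$. So that round multiplies $\max_i\|\xi_i\|$ by at most $1+O(1/t)$ and adds at most $1$. Thus $\mathcal E_\tau=O(\tau^C)$ for a constant $C$.

Use this in (7) for $\tau\le2A$, and use $\sum_{\tau>2A}\tau^{-2}\le1/(2A)$ for the other terms. We get
$$\max_{\tau\le t}\mathcal E_\tau\le O(A^{C+1})+\tfrac12\max_{\tau\le t}\mathcal E_\tau .$$
Hence $\mathcal E_t=O(A^{C+1})$ for all $t$, which implies (2). ∎

## 4 Two-Register Fictitious Play is no-regret

The next bound holds for all real sequences, so it also applies when neighbors leave $[-1,1]$.

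**Theorem 4.** *For every schedule, Algorithm 1 satisfies*
$$\operatorname{Reg}(T)\le\Big(\frac{m\eta}{\ln M}\ln T+O(1)\Big)\max_{t\le T}b_t^2 .$$

*Proof.* Let $\xi$ and $\xi'$ be the states before and after a round. If $N>0$, then
$$(y-b)^2-b^2+\|\xi'\|^2-\|\xi\|^2=\frac{S^2}{(N+1)^2}+\frac{S^2+b^2}{N+1}-\frac{S^2}N\le\frac{b^2}{N+1}.$$
The same upper bound holds in the first round, where $N=S=0$.

Replacements do not increase $\|\xi\|$. By Lemma 2 and Cauchy-Schwarz, $\|\xi\|^2\ge Tm_T^2$ after round $T$. Summing over the rounds gives
$$\operatorname{Reg}(T)=\sum_t\big((y_t-b_t)^2-b_t^2\big)+Tm_T^2\le\sum_t\frac{b_t^2}{N_t+1}.$$
By Lemma 2, a phase starting at time $t$ contributes at most $m\eta+O(1/t)$ to $\sum1/(N_t+1)$. There are $\log_MT+O(1)$ phases, and their starting times grow geometrically. ∎

## 5 Lower Bound for Linear no-regret Dynamics

**Theorem 5.** *Consider a linear rule with regret factor $\kappa\ge1$, and let $\beta>0$.*

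*(a) If (2) holds on all paths with $H(n)=e^{o(n)}$, then $\beta\le1/2$. Moreover, $\beta\le\kappa\Delta(u)$ for every $u\in[0,a)$ with $\kappa\le\kappa(u)$.*

*(b) If (2) holds on all trees with $H(n)=n^{o(1)}$, then $\beta\le\kappa/(2\kappa_{\log})$.*

The hypothesis of (b) implies that of (a), which we assume throughout this section. We use the coefficients for $\alpha=\rho$, truncated to the first $T$ rounds, so $K$ is a strictly lower triangular matrix. Let $R=R(T)=(\kappa+o(1))\ln T$ bound $\operatorname{Reg}(T)$, and define
$$Q(v)=\|Kv-v\|^2-\|v\|^2\qquad(v\in\mathbb C^T).$$

### 5.1 Regret Bounds the Resolvent

**Lemma 3.** *We have $Q(v)\le R\,(\|\operatorname{Re}v\|_\infty^2+\|\operatorname{Im}v\|_\infty^2)$. Each of $\|K\|_F^2$, $\|K\mathbf 1-\mathbf 1\|^2$ and $\|c\|^2$ is at most $R$.*

*Proof.* Average the regret bounds for $(s,b)$ and $(-s,-b)$. This removes the offsets $e_t$ and gives
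$$\|Kb+sc-b\|^2-\|b-m_T\mathbf 1\|^2\le R\qquad(|s|\le1,\ \|b\|_\infty\le1).$$
Taking $s=0$ gives $Q(b)\le R$. The first claim follows by scaling, since $Q(v)=Q(\operatorname{Re}v)+Q(\operatorname{Im}v)$. For random signs $b$ we have $\mathbf EQ(b)=\|K\|_F^2$. The last two bounds are the cases $(s,b)=(0,\mathbf 1)$ and $(s,b)=(1,0)$. ∎

**Lemma 4.** *Row $K_t$ of $K$ has norm $O(t^{-\beta})$, and $\beta\le1/2$.*

*Proof.* Take a path with three vertices. The ends have $\alpha=1$ and internal opinions $1$ and $-1$. The center has $\alpha=\rho$ and $s=0$. She hears independent random signs $\sigma$, and her equilibrium opinion is $0$. By symmetry and Khintchine's inequality, her expected error is
$$r\,\mathbf E|\langle K_t,\sigma\rangle+e_t|\ge r\|K_t\|/\sqrt2 .$$
This proves the first claim. Since $\|K\mathbf 1-\mathbf 1\|^2=o(T)$, infinitely many rows sum to at least $1/2$. These rows have norm at least $1/(2\sqrt t)$, so $\beta\le1/2$. ∎

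**Lemma 5.** *If $X$ is strictly lower triangular, then $\|(I-X)^{-1}\|^2\le\exp(1+\|X\|_F^2)$.*

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $I-X$. Their product is $1$, and their squares sum to $k+\|X\|_F^2$. Therefore
$$\sigma_k^{-2}=\prod_{j<k}\sigma_j^2\le\exp\sum_{j<k}(\sigma_j^2-1)\le\exp(1+\|X\|_F^2).\qquad∎$$

**Lemma 6.** *Uniformly for $\lambda$ in any bounded subset of $\mathbb C$,*
$$\|(I-\lambda K)^{-1}\|\le T^{\kappa(\operatorname{Re}\lambda-1/2)_++o(1)} .$$

*Proof.* Split the rounds at $T_0=\lceil(\ln T)^{2/\beta}\rceil$, so that $I-\lambda K$ is block triangular. Its first diagonal block has an inverse of norm $e^{O(R(T_0))}=T^{o(1)}$, by Lemmas 3 and 5. The off-diagonal block has norm $O(\sqrt R)$.

It therefore suffices to prove the bound for the block $K'$ of $K$ indexed by $(T_0,T]$. By Lemma 4, its rows have norm at most $\epsilon=O(\ln^{-2}T)$. The bound on $Q$ applies to $K'$ by padding vectors with zeros.

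Fix $\delta>0$ and set
$$d=\max(\operatorname{Re}\lambda-1/2,\ \delta),\qquad \lambda'=\lambda-2d,\qquad B=(I-\lambda'K')^{-1},\qquad Y=K'B .$$
Then $1-2\operatorname{Re}\lambda'\ge2d$ and $B=I+\lambda'Y$. So for every vector $z$,
$$Q(Bz)=(1-2\operatorname{Re}\lambda')\|Yz\|^2-2\operatorname{Re}\langle Yz,z\rangle\ge2d\|Yz\|^2-2\operatorname{Re}\langle Yz,z\rangle .\tag{8}$$
We use (8) twice.

First let $z$ be a unit vector. Then $\|Bz\|_\infty\le1+|\lambda'|\epsilon\|Bz\|=O(1+\epsilon\|Yz\|)$. Lemma 3 and (8) give
$$2\delta\|Yz\|^2-2\|Yz\|\le O(R+R\epsilon^2\|Yz\|^2).$$
Since $R\epsilon^2\to0$, we get $\|Y\|=O(\sqrt R)$ and $\|B\|=O(\sqrt R)$. The rows of $Y=K'B$ thus have norm $O(\epsilon\sqrt R)=O(\ln^{-3/2}T)$.

Next let $z$ have independent entries, uniform in $\{\pm1\pm i\}$. By (3), $\mathbf E\|Yz\|_\infty^2=o(1)$. Since $Bz=z+\lambda'Yz$, Lemma 3 gives $\mathbf EQ(Bz)\le(2+o(1))R$. On the other hand, $\mathbf E\|Yz\|^2=2\|Y\|_F^2$, and $\mathbf E\langle Yz,z\rangle=0$ because $Y$ is strictly lower triangular. So (8) yields
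$$2d\,\|Y\|_F^2\le(1+o(1))R .$$

Finally, $(I-\lambda K')^{-1}=B(I-2dY)^{-1}$. By Lemma 5, its norm is at most
$$O(\sqrt R)\exp(2d^2\|Y\|_F^2)\le T^{\kappa d+o(1)}.$$
All estimates are uniform for bounded $\lambda$, and $\delta$ was arbitrary. ∎

### 5.2 The Error Polynomial

**Lemma 7.** *For even $T$ there are polynomials $F_T$ with $F_T(1)=1$ and the following properties.*

1. *Uniformly on bounded sets, $|F_T(\lambda)|\le T^{-1/2+\kappa(\operatorname{Re}\lambda-1/2)_++o(1)}$.*
2. *Uniformly on $[-r,r]$, $|F_T(\lambda)|\le T^{-\beta+o(1)}$. Under the hypothesis of Theorem 5(b), the same holds on each disc $|\lambda|\le r'$ with $r'<r$.*

*Proof.* Define vectors of polynomials
$$p(\lambda)=(I-\lambda K)^{-1}(\rho\mathbf 1+rc),\qquad q(\lambda)=\mathbf 1-\frac{1-\lambda}\rho\,p(\lambda).$$
Let $F_T$ be the average of $q_t$ over $T/2<t\le T$. Clearly $F_T(1)=1$. We have
$$(I-\lambda K)q(\lambda)=\lambda(\mathbf 1-K\mathbf 1)-(1-\lambda)\frac r\rho\,c,$$
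which has norm $O(\sqrt R)$ by Lemma 3. Since $|F_T|\le\sqrt{2/T}\,\|q\|$, Lemma 6 gives the first property.

For the second, take a graph on which (2) holds and set every $\alpha_i=\rho$. Let $\bar x(t)$ be the expected opinion vector for internal opinions $s$, minus that for internal opinions $0$. Then $\|\bar x(t)-x^*\|_\infty\le2H(n)t^{-\beta}$, and
$$\bar x(t)=(\rho+rc_t)s+\sum_{\tau<t}K_{t\tau}\,rP\,\bar x(\tau).$$
Hence $\bar x(t)=p_t(rP)s$, and so $\rho\,q_t(rP)s=(I-rP)(x^*-\bar x(t))$. As $s\in[-1,1]^n$ is arbitrary,
$$\|F_T(rP)\|_\infty=O(H(n)T^{-\beta}).\tag{9}$$

By the first property, $|F_T|\le T^{2\kappa}$ on $|\lambda|\le2$ for large $T$. Let $h=\lceil(2\kappa+1)\log_2T\rceil$. By Cauchy's estimates, the coefficients of $F_T$ of degree above $h$ have absolute sum at most $1/T$.

Now fix $D\ge1$ and take the complete $D$-ary tree of depth $2h$. For $|z|=1$, let $f(v)=z^{\operatorname{depth}(v)}$ and
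$$\lambda=r\,\frac{Dz+\bar z}{D+1}.$$
At a vertex $v$ of depth $h$, we have $((rP)^kf)(v)=\lambda^kf(v)$ for all $k\le h$. With (9), this gives
$$|F_T(\lambda)|\le O(H(n)T^{-\beta})+2/T .$$

For $D=1$, the tree is a path with $n=O(\log T)$, so $H(n)=T^{o(1)}$. Here $\lambda$ ranges over $[-r,r]$.

For $D\ge2$, we have $n=T^{O(1)}$, so again $H(n)=T^{o(1)}$ under hypothesis (b). Here $\lambda$ traces an ellipse enclosing the disc of radius $r(D-1)/(D+1)$. The maximum modulus principle with a large fixed $D$ finishes the proof. ∎

### 5.3 Proof of Theorem 5

Consider the subharmonic functions
$$\phi_T(w)=\frac12+\frac{\ln|F_T(w+1/2)|}{\ln T}.$$
They satisfy $\phi_T(1/2)=1/2$, and $\phi_T\le\kappa\operatorname{Re}w+o(1)$ on bounded subsets of $\overline{\mathbb H}$.

Let $\psi$ be a potential with $\kappa\le\kappa_\psi$, and suppose that $\phi_T\le1/2-\beta+o(1)$ on its set $Z$. We claim that $\beta\le\kappa\Delta$.

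The function $\phi_T-\kappa\psi$ is subharmonic on $\Omega_L=\{w\in\mathbb H:|w|<L\}\setminus Z$. Put $d=1/2-\beta-\kappa\ell$. On the boundary, this function is at most

- $d+o(1)$ on $Z$;
- $o(1)$ on the imaginary axis;
- $O(1/L)+o(1)$ on the arc $|w|=L$.

Let $\omega_L>0$ be the harmonic measure of $Z$ in $\Omega_L$, seen from $1/2$. Applying the maximum principle and letting $T\to\infty$ gives
$$\tfrac12-\kappa(\ell+\Delta)\le d\,\omega_L+O(1/L).$$
As $L\to\infty$, $\omega_L$ increases to a limit in $(0,1]$. The left side is nonnegative because $\kappa\le\kappa_\psi$, so $d\ge0$. The left side is therefore at most $d$, which is the claim.

Part (a) now follows from Lemmas 1, 4 and 7.

For (b), let $\rho<\rho'<1/2$ and take the disc potential of Lemma 1 with $\rho'$ in place of $\rho$. Lemma 7 gives the required bound on its set $Z$. We obtain $\beta\le\kappa/(2\kappa_{\log}(\rho'))$, from the claim if $\kappa\le\kappa_{\log}(\rho')$ and from $\beta\le1/2$ otherwise. Now let $\rho'\to\rho$. ∎

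## 6 Matching Schedules

We now show that the potentials used in the lower bound can be realized by Algorithm 1.

**Theorem 6.** *Let $\psi$ be a potential for $\mathcal S_\star$ with gap $\Delta$. For $0<\theta\le1$ put*
$$\kappa=\theta\kappa_\psi+1-\theta,\qquad \beta=\theta\kappa_\psi\Delta+(1-\theta)\rho .$$
*For every $\epsilon>0$ there is a schedule with $m\eta/\ln M<\kappa+\epsilon$ and $\|\Phi(e^{\eta w})\|<M^{1/2-\beta+\epsilon}$ on $\mathcal S_\star$.*

*Proof.* Let
$$\chi(w)=\theta\kappa_\psi\psi(w)+(1-\theta)\operatorname{Re}w=\kappa\operatorname{Re}w-\theta\kappa_\psi\int g(w,w')\,d\mu(w').$$
Then $\chi(1/2)=1/2$, and $\chi\le1/2-\beta$ on $\mathcal S_\star^+$. Also $\beta\le1/2$. We turn $\chi$ into a schedule in four steps.

*Discretizing the measure.* For integers $U\to\infty$, choose conjugation-invariant multisets $Z_U\subset\mathcal S_\star\cap\mathbb H$ of size $O(U)$ whose counting measures, divided by $U$, converge weakly to $\theta\kappa_\psi\mu$. Let
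$$\chi_U(w)=\kappa\operatorname{Re}w-\frac1U\sum_{w'\in Z_U}g(w,w').$$
Since $g(1/2,\cdot)$ is continuous on $\mathcal S^+_\star$, we have $\chi_U(1/2)\to1/2$. Since $g$ is nonnegative and lower semicontinuous, $\limsup\chi_U(w_U)\le\chi(w)$ whenever $w_U\to w$. By compactness, $\chi_U\le1/2-\beta+o(1)$ on $\mathcal S_\star^+$.

*A scalar polynomial.* Set $k=U^2$ and $\eta=\kappa/U$, and define
$$f_0(z)=z^k\prod_{w'\in Z_U}\frac{z-e^{\eta w'}}{e^{\eta\overline{w'}}z-1}.$$
This real rational function has modulus $1$ on the unit circle, and its finite poles lie inside the circle. Put $z=e^{\eta w}$, with $w$ in a bounded subset of $\overline{\mathbb H}$. Each factor then has modulus $e^{-g(w,w')}(1+O(\eta))$. Therefore
$$|f_0(e^{\eta w})|=e^{U\chi_U(w)+O(1)}.\tag{10}$$

Let $f_1$ be the polynomial part of the Laurent series of $f_0$ on $|z|\ge1$. It has degree at most $k$. By Parseval and Cauchy-Schwarz, $|f_1|\le\sqrt{k+1}$ on the circle. The difference $f_0-f_1$ is analytic on $|z|\ge1$ and vanishes at infinity, so its modulus there is at most $1+\sqrt{k+1}$. Hence $f=f_1/(2\sqrt{k+1})$ satisfies
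$$|f|\le\frac12\ \text{ for }|z|\le1,\qquad \Big|f-\frac{f_0}{2\sqrt{k+1}}\Big|\le1\ \text{ for }|z|\ge1 .\tag{11}$$

*A second coordinate.* By the Fejér-Riesz theorem, there is a real polynomial $\tilde f$ of degree at most $k$, without zeros in the closed unit disc, such that
$$f(z)f(1/z)+\tilde f(z)\tilde f(1/z)=1 .$$
The minimum modulus principle gives $|\tilde f|\ge\sqrt3/2$ in the disc. The identity then gives $|\tilde f(z)|\le2+|f(z)|$ for $|z|\ge1$.

Let $\Phi=(f,\tilde f)^{\mathsf T}$. Its norm is $1$ on the circle and at most $1$ inside. Outside, $|f|\le\|\Phi\|\le2+2|f|$. With (10), (11) and $\beta\le1/2$, this yields
$$M=\|\Phi(e^{\eta/2})\|^2=e^{U+o(U)},\qquad \max_{w\in\mathcal S_\star}\|\Phi(e^{\eta w})\|\le e^{(1/2-\beta)U+o(U)} .$$

*Factorization.* Suppose $\Phi$ has positive degree, and let $v$ be the unit vector along its leading coefficient. The top coefficient of the identity $\Phi(z)^{\mathsf T}\Phi(1/z)=1$ shows that $v^{\mathsf T}\Phi(0)=0$. Therefore
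$$\big(I+(z-1)vv^{\mathsf T}\big)^{-1}\Phi=(I-vv^{\mathsf T})\Phi+z^{-1}vv^{\mathsf T}\Phi$$
is a real polynomial vector of smaller degree, again of norm $1$ on the circle. By induction, $\Phi=V_m\cdots V_1v_0$ with $m\le k$, so $m\eta\le\kappa U$.

For large $U$ we have $m\ge1$, and both strict inequalities of the theorem hold. Fix such a $U$. Perturb $v_1,\dots,v_m$ in turn so that $\langle v_j,\Phi_{j-1}(e^{\eta/2})\rangle\ne0$ for all $j$. Small enough perturbations preserve both inequalities. ∎

### 6.1 Proof of Theorems 1 and 2

Theorems 3, 4 and 6 give rules with regret factor $\kappa+\epsilon$ and exponent $\beta-\epsilon$. Since $\kappa_\psi>1$, lowering $\theta$ slightly absorbs the $\epsilon$ in the regret factor. So every potential for $\mathcal S_\star$ satisfies
$$\beta_\star(\theta\kappa_\psi+1-\theta)\ge\theta\kappa_\psi\Delta+(1-\theta)\rho\qquad(0<\theta\le1).\tag{12}$$
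This also holds for $\theta=0$. Indeed, the schedule with $m=1$ and $v_1=v_0$ has $M=e^\eta$, regret factor $1$, and $\|\Phi(e^{\eta w})\|\le M^{1/2-\rho}$ on $\mathcal S_\star$.

For Theorem 2, the functions $\ell$ and $\Delta$ are continuous on $[0,a]$ by dominated convergence. We have $\kappa(0)=\kappa_{\rm poly}$, $\kappa(a)=1$ and $\Delta(a)=\rho$, which gives the claim about the values of $\kappa(u)$.

For $u<a$, Theorem 5(a) and (12) with $\theta=1$ give $\beta_{\rm poly}(\kappa(u))=\kappa(u)\Delta(u)$. Since $\kappa(u)>1$, Theorem 5(a) also gives $\beta_{\rm poly}(1)\le\Delta(u)$. Letting $u\to a$ and using (12) with $\theta=0$, we obtain
$$\rho\le\beta_{\log}(1)\le\beta_{\rm poly}(1)\le\rho .$$
This completes Theorem 2 and the first claim of Theorem 1.

Finally, take the potentials of level $0$ from Lemma 1. They have $\kappa_\psi=\kappa_\star$ and $\Delta=1/(2\kappa_\star)$. Inequality (12) and Theorem 5 are then the two bounds of Theorem 1. These bounds equal $1/2$ at $\kappa_\star$, and the upper one is below $1/2$ for smaller $\kappa$. Since $\beta_\star$ is nondecreasing and at most $1/2$, the threshold statement follows. ∎

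## A Potentials for the Segment and the Disc

We prove Lemma 1 using the following consequence of the Riesz decomposition theorem (see [Ran95]). Suppose that $\psi$ is continuous on $\overline{\mathbb H}$, subharmonic on $\mathbb H$, and zero on the imaginary axis, and that $\psi(w)-\operatorname{Re}w\to0$ at infinity. Then
$$\operatorname{Re}w-\psi(w)=\int g(w,w')\,d\mu(w'),$$
where $2\pi\mu$ is the distributional Laplacian of $\psi$ on $\mathbb H$. Both functions below are invariant under conjugation, and hence so are their measures.

**The segment.** Let $Z=[u,a]$ and
$$\psi(w)=\operatorname{Re}\int_0^w\sqrt{\frac{z^2-u^2}{z^2-a^2}}\,dz .$$
We take the branch that is analytic off $\pm Z$ and tends to $1$ at infinity.

The integrand is purely imaginary on both sides of $(u,a)$. So $\psi$ is single-valued, continuous, and equal to $\ell(u)$ on $Z$. The integrand is positive on $(0,u)$ and on $(a,\infty)$. So $\psi\le\ell(u)$ on $[0,a]$, and $\psi(1/2)=\ell(u)+\Delta(u)$.

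The integrand is real on the imaginary axis, so $\psi$ vanishes there. It is $1+O(z^{-2})$ at infinity, so $\psi-\operatorname{Re}w$ has a limit there, which must be $0$.

Finally, $\psi$ is harmonic off $Z$. Its derivative away from $Z$ is $\sqrt{(x^2-u^2)/(a^2-x^2)}$ on either side. Hence $\psi$ is subharmonic, with the finite measure
$$d\mu=\frac1\pi\sqrt{\frac{x^2-u^2}{a^2-x^2}}\,dx\quad\text{on }Z .$$

**The disc.** Let $Z=\mathcal S_{\log}^+$. Its boundary arc meets the imaginary axis at $\pm ih$, where $h=\frac12\tan\varphi$. It meets the real axis at $a=h\tan(\varphi/2)$.

The map $w=h\cot\vartheta$ sends the strip $0<\operatorname{Re}\vartheta<\pi/2$ conformally onto $\mathbb H$, and sends vertical lines to circular arcs joining $\pm ih$. Thus $\mathbb H\setminus Z$ corresponds to
$$0<\operatorname{Re}\vartheta<\frac{\pi-\varphi}2=\frac\pi{2\gamma}.$$
It follows that $\Psi(w)=\gamma h\cot(\gamma\vartheta)$ maps $\mathbb H\setminus Z$ conformally onto $\mathbb H$, with $\Psi(w)=w+O(1/w)$ at infinity.

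Let $\psi=\operatorname{Re}\Psi$ off $Z$, and $\psi=0$ on $Z$. This function is continuous, nonnegative, subharmonic, and zero on the imaginary axis. Its measure lies on the arc. The total mass is $1/(2\pi)$ times the length of the image of the arc, which is finite.

The point $w=1/2$ corresponds to $\vartheta=\varphi$. Hence
$$\psi(1/2)=\frac\gamma2\tan\varphi\,\cot(\gamma\varphi)=\frac1{2\kappa_{\log}} .\qquad∎$$

As $\rho\to0$, we have $\pi/3-\varphi\sim\rho/\sqrt3$, $\ \pi/2-\gamma\varphi\sim\frac94(\pi/3-\varphi)$, and $\gamma\tan\varphi\to3\sqrt3/2$. This gives $\kappa_{\log}\sim8/(27\rho)$, as stated in Section 1.3.
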